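\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\col}{\operatorname{col}}

\title{Eigenspace criteria for uniform observability\\ with time-varying dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a constant state matrix with real spectrum and a bounded output matrix, uniform observability is known to be equivalent to persistent excitation on each eigenspace. This paper extends that test to time-varying state matrices and makes it quantitative. The eigenspace condition is recast as an averaged inequality on fixed vectors, with a margin $\kappa$, that does not involve the transition matrix. For bounded measurable coefficients the inequality is always necessary. It is sufficient for every output matrix exactly when solutions cannot keep rotating over arbitrarily long intervals. The main estimate concerns Lipschitz state matrices with real spectrum in dimension $n\geq2$. With the norm bounds and the averaging window fixed, uniform observability holds on a window of order $1/\kappa$ whenever the rate of variation is below a small multiple of $\kappa^n$. Eigenvalues may collide and Jordan blocks may form. Both exponents are optimal for every $n\geq2$. For constant real-spectrum dynamics and small margins, the worst-case observation window is determined up to an absolute factor. An application to integrator chains with bounded nonnegative gains gives an exact excitation condition with no restriction on the rate of variation.
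\end{abstract}

\noindent\emph{Keywords:} Uniform observability; Persistence of excitation; Slowly varying systems; Hautus test

\section{Introduction}

The convergence of Kalman--Bucy and Riccati observers rests on uniform observability (UO) of a linear time-varying (LTV) system \citep{KB61,HS17}. In navigation and localization models, the state matrix and the output matrix may both depend on the motion. The transition matrix in the observability Gramian is then rarely explicit, and one would like to decide UO from averages of the coefficients alone.

One family of tests differentiates the output. It goes back to \citet{SM67}, and uniform versions that tolerate temporary loss of rank are given by \citet{BPSO17} and \citet{MES17}. These are sufficient conditions and need smooth coefficients. \citet{Artstein82} relates uniform controllability and observability to the nonuniform properties of the limiting systems. \citet{HHO18} introduce averaged Hautus inequalities for nonautonomous evolution equations and prove that they are necessary for exact observability. Their converse results require a small variation of the generator, an evolution that is unitary or obeys restrictive two-sided growth bounds, and a constant or nearly constant output operator.

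A second family of tests takes the state matrix $A$ constant and assumes persistence of excitation (PE). \citet{CCLS08} determine the controllability time when a constant input matrix is multiplied by a scalar PE signal. For real spectrum, sufficient conditions for UO appear in \citet[Lemma~2.7]{HS17} and \citet[Lemma~1]{WBT22}. The closest result, and the starting point of this work, is due to \citet{Berkane26}: if $A$ is constant with real spectrum and $C(t)$ is bounded and measurable, then UO is equivalent to PE of $C$ on each eigenspace of $A$. Its proof uses the long-time expansion of $e^{At}$ and a finite covering of the unit sphere. It is therefore tied to constant dynamics and gives no explicit observation window.

Two ideas from the theory of differential equations are used below. The first is to measure the rotation of a solution by the length of its projection on the unit sphere \citep{KY96,CY06}; long-time averages of this kind are the angular values of \citet{BFH22} and \citet{BH23}. The second is the method of freezing, which compares a slowly varying system with constant ones \citep{Coppel78}. If $A(t)$ is bounded and has Lipschitz constant $\nu$, that method bounds the growth rates in dimension $n$ by those of the frozen matrices, up to an error of order $\nu^{1/(n+1)}$ \citep{Vinograd83}.

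This paper determines how far the eigenspace test extends to time-varying dynamics with bounded measurable coefficients. The test is written as an averaged inequality with a window $\delta$ and a margin $\kappa$. For constant $A$, it reduces to PE on each real eigenspace.

The first contribution identifies the exact range of the test. It is necessary for UO for every $A(t)$, and it is sufficient for all output matrices if and only if $A(t)$ is nonrotating in the sense of Definition~\ref{def:nonrot}. Constant matrices with real spectrum are nonrotating, which gives a new proof of the theorem of \citet{Berkane26}. For these matrices, the observation window $\delta\lceil4\pi(n-1)/\kappa\rceil$ suffices, whatever the norm or the Jordan structure. For $\kappa\leq1/12$, this is optimal up to an absolute factor.

The second and main contribution is a sharp power law for the admissible time variation. Suppose that each $A(t)$ has real spectrum, and fix $\delta$ and the norm bounds. The test then implies UO, on a window of order $1/\kappa$, whenever $\nu$ is at most a small multiple of $\kappa^n$. No separation of the eigenvalues is assumed. The required margin thus has order $\nu^{1/n}$, which is smaller than the freezing error $\nu^{1/(n+1)}$. For each $n\geq2$, we construct unobservable systems with real spectrum, margin $\kappa$, and $\nu=O(\kappa^n)$, so the exponent cannot be lowered. The two dimensional constants in this estimate are not evaluated.

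Section~\ref{sec:tools} fixes the definitions and introduces the angular speed. Section~\ref{sec:exact} gives the exact range of the test and the window for constant dynamics. Section~\ref{sec:slow} treats slowly varying dynamics. Section~\ref{sec:chain} applies the test to integrator chains whose nonnegative gains may vary arbitrarily fast. Appendices~\ref{app:exact}--\ref{app:sharp} contain the longer arguments.

\medskip
\noindent\textbf{Notation.}
Vectors carry the Euclidean norm and matrices the associated operator norm. We write $I_n$ for the identity, $e_i$ for the coordinate vectors, $\mathbb S^{n-1}$ for the unit sphere of $\R^n$, and $\col(\cdot,\cdot)$ for vertical stacking. The order on symmetric matrices is denoted by $\succeq$. The spectrum of a square matrix $B$ is $\spec(B)$, and its singular values are listed in \emph{increasing} order, $\sigma_1(B)\leq\dots\leq\sigma_n(B)$. For $x\neq0$, we put $\hat x:=x/\|x\|$. Relations involving derivatives of absolutely continuous functions are meant almost everywhere.

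\section{Uniform observability and angular speed}\label{sec:tools}

Let $n\geq2$. The systems under study have the form
\begin{equation}\label{eq:ltv}
 \dot x=A(t)x,\qquad y=C(t)x,\qquad x\in\R^n,\quad y\in\R^p,\quad t\geq0,
\end{equation}
with measurable, essentially bounded coefficients. Changing them on a null set or multiplying $C$ by a positive constant does not affect UO. We therefore assume throughout that, for some $a>0$,
\begin{equation}\label{eq:bounds}
 \|A(t)\|\leq a,\qquad \|C(t)\|\leq1,\qquad t\geq0.
\end{equation}
The transition matrix then satisfies $\|\Phi(s,t)\|\leq e^{a|s-t|}$. The normalized Gramian is
\[
 W_T(t):=\frac1T\int_t^{t+T}\Phi(s,t)^\top C(s)^\top C(s)\Phi(s,t)\,ds.
\]

\begin{defn}[Uniform observability and persistent excitation]
Let $\delta,\mu>0$. We call $(A,C)$ \emph{UO} with constants $\delta,\mu$ if $W_\delta(t)\succeq\mu I_n$ for all $t\geq0$. We call a bounded measurable matrix function $F$ \emph{PE on a subspace} $E\subseteq\R^n$ with constants $\delta,\mu$ if
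\[
 \frac1\delta\int_t^{t+\delta}\|F(s)v\|^2ds\geq\mu\|v\|^2,\qquad t\geq0,\quad v\in E.
\]
When the constants are omitted, their existence is meant. When $E$ is omitted, $E=\R^n$.
\end{defn}

The result to be extended is the following. It is not used in our proofs.

\begin{thm}[Constant dynamics; {\citealp[Section~3]{Berkane26}}]\label{thm:berkane}
If $A$ is constant and has real spectrum, then $(A,C)$ is UO exactly when $C$ is PE on $\ker(A-\lambda I_n)$ for each $\lambda\in\spec(A)$.
\end{thm}

For a real matrix $B$ and a unit vector $v$, the failure of $v$ to be an eigenvector is measured by
\begin{equation}\label{eq:omega}
 \omega(B,v):=\min_{\lambda\in\R}\|(B-\lambda I_n)v\|=\|(I_n-vv^\top)Bv\|.
\end{equation}
The minimum is attained at $\lambda=v^\top Bv$, where $|\lambda|\leq\|B\|$. Hence $\omega(B,v)=\omega(B,-v)\leq\|B\|$ and
\begin{equation}\label{eq:lip}
 |\omega(B,v)-\omega(B',v)|\leq\|B-B'\|,\qquad
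 |\omega(B,v)-\omega(B,v')|\leq2\|B\|\,\|v-v'\|.
\end{equation}
The same quantity is an angular speed. A nonzero solution of \eqref{eq:ltv} satisfies $\dot{\hat x}=(I_n-\hat x\hat x^\top)A\hat x$, so the path of $\hat x$ over an interval $J$ has length
\[
 \ell(x;J):=\int_J\omega(A(s),\hat x(s))\,ds.
\]
For constant dynamics with real spectrum, this length is bounded independently of $J$. The bound combines two classical facts in the manner of \citet{KY96}, and no novelty is claimed for it.

\begin{lem}[Total rotation]\label{lem:crofton}
If $A$ is constant and has real spectrum, then $\ell(x;J)\leq\pi(n-1)$ for every nonzero solution $x$ and every bounded interval $J$.
\end{lem}
\begin{proof}
By the spherical Crofton formula \citep[see][]{EK95}, the length of a $C^1$ curve $\hat x:J\to\mathbb S^{n-1}$ is $\pi$ times the mean number of zeros of $c^\top\hat x$ on $J$, where $c$ is uniformly distributed on $\mathbb S^{n-1}$. For almost every $c$, the function $c^\top x$ is not identically zero. It is annihilated by $\prod_{i=1}^n(d/dt-\lambda_i)$, where the $\lambda_i\in\R$ are the eigenvalues of $A$. Rolle's theorem, applied one factor at a time, shows that it has at most $n-1$ real zeros.
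\end{proof}

\section{Excitation of time-varying eigendirections}\label{sec:exact}

When $A$ depends on time, it is natural to ask for excitation on the eigenspaces of each frozen matrix $A(t)$. This is not enough, even under very slow variation.

\begin{exmp}[Merging eigenvalues]\label{ex:merge}
Let $A(t)=\operatorname{diag}(0,1/(1+t))$ and $C=[1,1]/\sqrt2$. At every time the eigenspaces are the two coordinate axes, and $C$ is PE on both. The solution that starts at time $t$ from $(1,-1)^\top$ has output $-s/(\sqrt2(1+t))$ at time $t+s$. Letting $t\to\infty$ shows that the pair is not UO.
\end{exmp}

The unobserved direction in this example is an approximate eigenvector. The following condition takes such directions into account.

\begin{defn}[Eigendirection excitation]\label{def:ee}
The pair $(A,C)$ has \emph{eigendirection excitation} (EE) with window $\delta>0$ and margin $\kappa\in(0,1]$ if
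\begin{equation}\label{eq:ee}
 \frac1\delta\int_t^{t+\delta}\Bigl(\delta^2\,\omega(A(s),v)^2+\|C(s)v\|^2\Bigr)ds\geq\kappa^2,
 \qquad t\geq0,\quad v\in\mathbb S^{n-1}.
\end{equation}
\end{defn}

The vector $v$ does not move during the integration, and $\omega(A,v)^2=\|Av\|^2-(v^\top Av)^2$. Thus \eqref{eq:ee} needs no transition matrix, eigenbasis, or derivative of the coefficients. The factor $\delta^2$ makes the margin independent of the time unit. If $C$ is PE with constants $\delta,\kappa^2$, then \eqref{eq:ee} holds for every $A$.

\begin{rem}[Constant state matrices]\label{rem:constant}
For constant $A$, EE is equivalent to PE of $C$ on each real eigenspace. One direction is immediate, since $\omega(A,\cdot)$ vanishes at real eigenvectors. For the other, enlarge the windows to obtain PE constants $\delta,\mu$ common to these eigenspaces. If $v$ lies at distance less than $\sqrt\mu/2$ from a real unit eigenvector, the average of $\|Cv\|^2$ is at least $\mu/4$. On the remaining compact part of the sphere, $\omega(A,\cdot)$ is continuous and positive, hence bounded away from zero.
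\end{rem}

Condition \eqref{eq:ee} says something about a solution only while its direction is almost at rest. Every sufficiency result below is obtained through the next lemma.

\begin{lem}[Observation during a pause]\label{lem:pause}
Assume \eqref{eq:ee}, and fix $t\geq0$ and $T\geq\delta$. Suppose that, for each nonzero solution $x$, there are an interval $J\subseteq[t,t+T]$ of length $\delta$ and a unit vector $v$ such that
\begin{equation}\label{eq:pause}
 \sup_{s\in J}\|\hat x(s)-v\|\leq\frac\kappa4,\qquad
 \Bigl(\delta\int_J\omega(A(s),v)^2ds\Bigr)^{1/2}\leq\frac\kappa4.
\end{equation}
Then
\begin{equation}\label{eq:gram}
 W_T(t)\succeq\frac{\delta\kappa^2}{4T}\,e^{-2aT}I_n.
\end{equation}
\end{lem}
\begin{proof}
By \eqref{eq:ee}, \eqref{eq:pause}, and $\|C\|\leq1$,
\[
 \kappa\leq\frac\kappa4+\Bigl(\frac1\delta\int_J\|Cv\|^2ds\Bigr)^{1/2}
 \leq\frac\kappa2+\Bigl(\frac1\delta\int_J\|C\hat x\|^2ds\Bigr)^{1/2}.
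\]
Since $\|x(s)\|\geq e^{-aT}\|x(t)\|$ on $J$, we get $\int_J\|Cx\|^2ds\geq\frac14\delta\kappa^2e^{-2aT}\|x(t)\|^2$.
\end{proof}

\begin{defn}[Nonrotating dynamics]\label{def:nonrot}
The matrix function $A$ is \emph{nonrotating} if, for all $L,\varepsilon>0$, there is $T\geq L$ with the following property. For every $t\geq0$ and every nonzero solution $x$, some interval $J\subseteq[t,t+T]$ of length $L$ satisfies $\ell(x;J)\leq\varepsilon$.
\end{defn}

Splitting a long window into intervals of length $L$ shows that $A$ is nonrotating whenever $\ell(x;[t,t+T])=o(T)$ uniformly in $t$ and $x$.

\begin{thm}[Exact range of the eigendirection test]\label{thm:exact}
Let $A$ be measurable with $\|A(t)\|\leq a$, and let output matrices be measurable with $\|C(t)\|\leq1$ and any number of rows.
\begin{enumerate}
\item[(a)] If $(A,C)$ is UO with constants $\delta,\mu$, then it has EE with window $\delta$ and margin $e^{-a\delta}\sqrt{\mu/2}$.
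\item[(b)] EE implies UO for every output matrix $C$ if and only if $A$ is nonrotating.
\end{enumerate}
\end{thm}

Appendix~\ref{app:exact} contains the proof. Together with Lemma~\ref{lem:crofton} and Remark~\ref{rem:constant}, this theorem contains Theorem~\ref{thm:berkane}. Nonrotation is a property of solutions, so it must in turn be verified from the coefficients. Corollary~\ref{cor:asymptotic} and Section~\ref{sec:chain} do so for two time-varying classes.

\subsection{The observation window for constant dynamics}

Already for constant dynamics, Lemma~\ref{lem:pause} gives more than Theorem~\ref{thm:berkane}. The observation window can be expressed through $n$, $\delta$, and $\kappa$ alone.

\begin{thm}[Window of optimal order]\label{thm:window}
\leavevmode
\begin{enumerate}
\item[(a)] Let $A$ be constant with real spectrum, and assume \eqref{eq:bounds} and \eqref{eq:ee}. Then \eqref{eq:gram} holds for all $t\geq0$ with $T=\delta\lceil4\pi(n-1)/\kappa\rceil$.
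\item[(b)] For all $n\geq2$, $\delta>0$, and $0<\kappa\leq1/12$, there is a pair satisfying \eqref{eq:ee}, with $A$ constant and diagonal and $\|C\|\leq1$, whose Gramian is singular on some window of length $\delta(n-1)/(6\kappa)$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Split $[t,t+T]$ into intervals of length $\delta$. By Lemma~\ref{lem:crofton}, one of them, say $J$, has $\ell(x;J)\leq\kappa/4$. Choose $s_0\in J$ with $\delta\,\omega(A,\hat x(s_0))\leq\kappa/4$. The vector $v=\hat x(s_0)$ satisfies \eqref{eq:pause}.

(b) Rescale time so that $\delta=1$. Put $h=6\kappa$ and $A=h\operatorname{diag}(1,\dots,n)$, and consider the solution $x_j(t)=\exp(jht-j^2/2)$. Let $C=I_n-\hat x\hat x^\top$ on $[1/h,n/h]$ and $C=I_n$ elsewhere. The output of $x$ vanishes on this interval, whose length is $(n-1)/(6\kappa)$.

It remains to check \eqref{eq:ee}. The numbers $\hat x_j(s)^2$ are proportional to $e^{-(j-hs)^2}$, and these weights sum to at most $1+\sqrt\pi<3$. For $hs\in[1,n]$, two adjacent coordinates of $\hat x(s)$ are therefore at least $(3e)^{-1/2}>0.35$. Fix a unit vector $v$. If $\|C(s)v\|\geq1/12$ for all $s$, then \eqref{eq:ee} holds for $v$. Otherwise $v=\alpha\hat x(s)+w$ for some $s\in[1/h,n/h]$, with $\|w\|<1/12$ and $|\alpha|>0.99$. Two adjacent coordinates $v_j,v_{j+1}$ then exceed $1/4$ in modulus, and
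\[
 \omega(A,v)^2\geq\frac1{16}\min_{\lambda\in\R}\bigl((hj-\lambda)^2+(hj+h-\lambda)^2\bigr)=\frac{h^2}{32}\geq\kappa^2.\qedhere
\]
\end{proof}

\subsection{Relation to the test of Haak et al.}

In the present notation, condition (AH.2) of \citet{HHO18} is a lower bound for a weighted sum of the averages of $\|C(s)v\|^2$ and $\|(A(s)-i\xi I_n)v\|^2$, with one frequency $\xi$ held fixed over the window. In \eqref{eq:ee}, the spectral parameter is real and is optimized at each instant. The proof of Theorem~\ref{thm:exact}(a) adapts their Proposition~3.1. The converse arguments differ. Theirs use the Fourier transform and apply in Hilbert spaces. Ours are finite dimensional, but they admit any bounded measurable output matrix and any spread of growth rates.

\section{Slowly varying dynamics with real spectrum}\label{sec:slow}

A state matrix that varies at a fixed positive rate may keep a solution rotating, even if every frozen matrix has real spectrum. A given margin can nevertheless absorb some variation. The next theorem says how much.

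\begin{thm}[Admissible time variation]\label{thm:slow}
For each $n\geq2$, there are constants $c_n>0$ and $K_n\geq1$, depending only on $n$, with the following properties. Assume \eqref{eq:bounds} and \eqref{eq:ee}, and put $T:=K_n\delta/\kappa$.
\begin{enumerate}
\item[(a)] Fix $t\geq0$. Suppose that some real matrix $B$ with real spectrum and $\|B\|\leq a$ satisfies
\begin{equation}\label{eq:close}
 \delta\,\|A(s)-B\|\leq c_n\Bigl(\frac{\kappa}{1+a\delta}\Bigr)^{n-1},\qquad s\in[t,t+T].
\end{equation}
Then the Gramian bound \eqref{eq:gram} holds at $t$.
\item[(b)] Suppose that every $A(t)$ has real spectrum and that $\|A(t)-A(s)\|\leq\nu|t-s|$, where
\begin{equation}\label{eq:rate}
 \nu\delta^2\leq\frac{c_n}{K_n}\,\frac{\kappa^n}{(1+a\delta)^{n-1}}.
\end{equation}
Then $(A,C)$ is UO, and \eqref{eq:gram} holds for all $t\geq0$.
\end{enumerate}
\end{thm}

The proof, in Appendix~\ref{app:slow}, rests on an alternative for the frozen matrix $B$. If its resolvent is moderate at a distance of order $\kappa/\delta$ from the spectrum, every perturbed solution comes close to being an eigenvector. If the resolvent is larger, the perturbation can be strongly amplified. A determinant estimate then shows that only one singular value of the shifted matrix is small. The amplification is thus confined to one direction, and the solution pauses near it.

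\subsection{Optimality of the exponents}

Theorem~\ref{thm:window}(b) shows that the order $\delta/\kappa$ of the window cannot be reduced. The powers of $\kappa$ in \eqref{eq:close} and \eqref{eq:rate} are also exact. This remains true if EE is strengthened to PE on the whole state space.

\begin{thm}[Loss of observability at the critical rate]\label{thm:sharp}
For each $n\geq2$, there are $M_n,\kappa_n>0$ such that, for every $\kappa\in(0,\kappa_n]$, some smooth periodic pair $(A,C)$ has the following properties:
\begin{enumerate}
\item[(i)] $\|A(t)\|\leq2$, and $A(t)$ has $n$ distinct real eigenvalues, for all $t$;
\item[(ii)] $\|\dot A(t)\|\leq M_n\kappa^n$ and $\|A(t)-A(0)\|\leq M_n\kappa^{n-1}$ for all $t$;
\item[(iii)] $\|C(t)\|\leq1$, and $C$ is PE on $\R^n$ with constants $\delta=1$, $\mu=\kappa^2$;
\item[(iv)] some nonzero solution has identically zero output.
\end{enumerate}
\end{thm}

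The construction is carried out in Appendix~\ref{app:sharp}.

\begin{rem}[Scope of the estimates]
Optimality is asserted for the powers of $\kappa$ in \eqref{eq:close}, \eqref{eq:rate}, and $T$. It is not asserted for the dependence on $a\delta$ or for the lower bound in \eqref{eq:gram}. One step in Appendix~\ref{app:slow} uses compactness, so the proof does not give numerical values of $c_n$ and $K_n$.
\end{rem}

\subsection{Two special classes}

When the variation dies out, no threshold remains, and the validity of the test is decided by the frozen spectra.

\begin{cor}[Asymptotically slow dynamics]\label{cor:asymptotic}
Let $A$ be bounded and measurable, with $\sup_{0\leq s\leq1}\|A(t+s)-A(t)\|\to0$ as $t\to\infty$. Then UO and EE are equivalent for every output matrix satisfying \eqref{eq:bounds} if and only if
\begin{equation}\label{eq:imag}
 \lim_{t\to\infty}\ \max\{|\operatorname{Im}\lambda|:\lambda\in\spec(A(t))\}=0.
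\end{equation}
\end{cor}
\begin{proof}
Assume \eqref{eq:imag} and \eqref{eq:ee}. Every accumulation point of $A(t)$ as $t\to\infty$ has real spectrum and norm at most $a$. Hence the distance from $A(t)$ to the set of such matrices tends to zero, and \eqref{eq:close} can be met for all $t$ beyond some $t_0$. Apply Theorem~\ref{thm:slow}(a) on $[t+t_0,t+t_0+T]$ and use $\|x(t+t_0)\|\geq e^{-at_0}\|x(t)\|$. This gives UO with window $t_0+T$. The reverse implication is Theorem~\ref{thm:exact}(a).

If \eqref{eq:imag} fails, then $A(t_k)\to A_*$ along some sequence $t_k\to\infty$, where $A_*$ has a nonreal eigenvalue. Some invariant real plane of $A_*$ contains no real eigenvector, so $\omega(A_*,\cdot)\geq2\varepsilon>0$ on its unit circle. Start a solution at time $t_k$ from a fixed point of that circle. For any fixed $T$, continuous dependence shows that its angular speed exceeds $\varepsilon$ on $[t_k,t_k+T]$ when $k$ is large. Thus $A$ is not nonrotating, and Theorem~\ref{thm:exact}(b) applies.
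\end{proof}

This qualitative statement is in the spirit of the limiting systems of \citet{Artstein82}. For symmetric matrices, the logarithmic convexity computation of \citet{AN67} gives a better threshold than \eqref{eq:rate}, with constants that do not depend on $n$.

\begin{prop}[Symmetric dynamics]\label{prop:sym}
Assume \eqref{eq:bounds} and \eqref{eq:ee}. If $A(t)$ is symmetric and has Lipschitz constant $\nu$ with $\nu\delta^2\leq\kappa^2/32$, then \eqref{eq:gram} holds for all $t\geq0$ with $T=\delta\lceil64a\delta/\kappa^2\rceil$.
\end{prop}
\begin{proof}
Take $\delta=1$. Along a nonzero solution, $\frac{d}{dt}(\hat x^\top A\hat x)=2\omega(A,\hat x)^2+\hat x^\top\dot A\hat x$. Integrating over $[t,t+T]$ gives a unit interval $J$ with
\[
 \int_J\omega(A,\hat x)^2ds\leq\frac aT+\frac\nu2\leq\frac{\kappa^2}{32}.
\]
Thus $\ell(x;J)\leq\kappa/\sqrt{32}$, and $\omega(A(s_0),v)\leq\kappa/\sqrt{32}$ for $v=\hat x(s_0)$ and some $s_0\in J$. By \eqref{eq:lip}, $\omega(A(s),v)\leq\kappa/\sqrt{32}+\nu\leq\kappa/4$ on $J$. Lemma~\ref{lem:pause} applies.
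\end{proof}

The planar example in Appendix~\ref{app:sharp} is symmetric, so the exponent $2$ in the bound on $\nu$ cannot be lowered.

\section{Case study: integrator chains with intermittent gains}\label{sec:chain}

Nonrotation can also follow from the structure of the model, with no restriction on the rate of variation. In this section, Theorem~\ref{thm:exact} reduces UO of such a model to an ordinary PE condition.

\emph{Model.}
Consider the chain
\begin{equation}\label{eq:chain}
 \dot x_i=g_i(t)x_{i+1}\quad(1\leq i<n),\qquad \dot x_n=0,\qquad y=C(t)x,
\end{equation}
where the gains are measurable and $0\leq g_i(t)\leq a$. They may jump, oscillate, or vanish on long intervals. Let $A(t)$ denote the state matrix.

\begin{prop}[Uniform observability of a chain]\label{prop:chain}
Let $0\leq g_i\leq a$ and $\|C\|\leq1$, with all coefficients measurable. System \eqref{eq:chain} is UO if and only if $\col(A,C)$ is PE, that is, for some $\delta,\mu>0$,
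\begin{equation}\label{eq:chainpe}
 \frac1\delta\int_t^{t+\delta}\Bigl(\operatorname{diag}\bigl(0,g_1^2,\dots,g_{n-1}^2\bigr)+C^\top C\Bigr)ds\succeq\mu I_n,\qquad t\geq0.
\end{equation}
If every $g_i$ is PE, this holds if and only if $C$ is PE on $\operatorname{span}(e_1)$.
\end{prop}
\begin{proof}
We first show that $A$ is nonrotating. Fix a nonzero solution and a window of length $T$. The coordinate $x_n$ is constant. On an interval where $x_{i+1}$ does not change sign, $x_i$ is monotone and changes sign at most once. By induction, the window splits into at most $2^n$ intervals on which $|x_i|$ is monotone.

Since $A$ is strictly upper triangular, the Peano--Baker series terminates. Hence $\|\Phi(s,s')\|\leq(1+aT)^{n-1}$ for all $s,s'$ in the window. If $m$ is the minimum of $\|x\|$ there, then $(|x_i|+m)/2\leq\|x\|\leq(1+aT)^{n-1}m$. Therefore
\[
 \ell(x;[t,t+T])\leq\sum_{i=1}^n\int_t^{t+T}\frac{2|\dot x_i|}{|x_i|+m}\,ds
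 \leq n2^{n+1}\log\bigl(1+(1+aT)^{n-1}\bigr)=o(T).
\]
By Theorem~\ref{thm:exact}, UO is equivalent to EE.

Next, EE implies \eqref{eq:chainpe} because $\omega(A,v)\leq\|Av\|$. For the converse, put $\lambda=v^\top Av$ and $\omega=\omega(A,v)$. Since $A^n=0$, we have $-\lambda^nv=\sum_{k=0}^{n-1}\lambda^{n-1-k}A^k(A-\lambda I_n)v$. Thus $|\lambda|^n\leq na^{n-1}\omega$ and
\[
 \|Av\|^2=\lambda^2+\omega^2\leq(na^{n-1})^{2/n}(\omega^2)^{1/n}+\omega^2.
\]
The right side is a concave function of $\omega^2$ that vanishes at zero. If the averages in \eqref{eq:ee} tended to zero along some sequence $(t_k,v_k)$, Jensen's inequality would make the averages of $\|Av_k\|^2+\|Cv_k\|^2$ tend to zero as well. This would contradict \eqref{eq:chainpe}.

Finally, \eqref{eq:chainpe} implies PE of $C$ on $\operatorname{span}(e_1)$ because $Ae_1=0$. Suppose that $Ce_1$ and all the $g_i$ are PE with common constants $\delta,\mu$, and write a unit vector as $v=v_1e_1+w$ with $w\perp e_1$. The root mean squares of $Av$ and $Cv$ over a window are at least $\sqrt\mu\|w\|$ and $\sqrt\mu|v_1|-\|w\|$, respectively. The larger of these is bounded away from zero on the sphere, which gives \eqref{eq:chainpe}.
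\end{proof}

\emph{Comparison with derivative tests.}
Take $n=3$, $C=e_1^\top$, and smooth periodic nonnegative gains, neither identically zero, with $g_1g_2\equiv0$. The system is UO by Proposition~\ref{prop:chain}, although no frozen pair $(A(t),C)$ is observable. The output derivatives are $y^{(k)}=g_1^{(k-1)}x_2$ for $k\geq1$. None of them contains $x_3$, so the matrix formed from them has rank at most two at all times, and rank or determinant tests on it are inconclusive.

\emph{Role of the sign condition.}
For $n=2$, $g_1(t)=\cos t$, and $C(t)=[1,-\sin t]/\sqrt2$, the output matrix is PE, while the solution $(\sin t,1)^\top$ has zero output. The proposition therefore fails if the gains are allowed to change sign freely.

\section{Conclusion}

For bounded measurable coefficients, eigendirection excitation is necessary for uniform observability. It is sufficient for all outputs exactly when the dynamics are nonrotating. This class contains constant and asymptotically slow matrices with real spectrum, as well as integrator chains with nonnegative gains.

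For Lipschitz dynamics with real spectrum, a margin $\kappa$ tolerates a rate of variation of order $\kappa^n$ and gives an observation window of order $1/\kappa$. Neither order can be improved. For constant dynamics and small margins, the worst-case window grows linearly with the dimension.

It remains open whether the constant $K_n$ in Theorem~\ref{thm:slow} can also be taken linear in $n$, and how $c_n$ depends on $n$. Rotating dynamics need a different test, since Theorem~\ref{thm:exact} shows that eigendirection excitation does not suffice for them.

\appendix

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\begin{proof}
\emph{Part (a).}
Fix $t\geq0$ and a unit vector $v$. Put $\lambda(s)=v^\top A(s)v$ and $\rho(s)=\exp\int_t^s\lambda$, so that $\rho(s)\leq e^{a(s-t)}$ for $s\geq t$. The difference $w(s)=\Phi(s,t)v-\rho(s)v$ solves
\[
 \dot w=Aw+\rho\,(A-\lambda I_n)v,\qquad w(t)=0.
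\]
Set $X:=(\delta\int_t^{t+\delta}\omega(A,v)^2ds)^{1/2}$ and $Y:=(\delta^{-1}\int_t^{t+\delta}\|Cv\|^2ds)^{1/2}$. Variation of constants and the Cauchy--Schwarz inequality give $\|w(s)\|\leq e^{a\delta}X$ on $[t,t+\delta]$. Hence
\[
 \sqrt\mu\leq(v^\top W_\delta(t)v)^{1/2}\leq e^{a\delta}(X+Y).
\]
The left side of \eqref{eq:ee} equals $X^2+Y^2$, so it is at least $\mu e^{-2a\delta}/2$. This number is at most one because $W_\delta(t)\preceq e^{2a\delta}I_n$.

\emph{Part (b), sufficiency.}
Let $A$ be nonrotating and assume \eqref{eq:ee}. Choose $\varepsilon\in(0,\kappa/4]$ with $\sqrt{a\delta\varepsilon}+2a\delta\varepsilon\leq\kappa/4$, and take $T$ from Definition~\ref{def:nonrot} with $L=\delta$. Given $t$ and $x$, let $J$ be the corresponding interval and let $v$ be any value of $\hat x$ on $J$. Then $\|\hat x-v\|\leq\varepsilon$ on $J$, and $\int_J\omega(A,\hat x)^2ds\leq a\varepsilon$. By \eqref{eq:lip},
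\[
 \Bigl(\delta\int_J\omega(A,v)^2ds\Bigr)^{1/2}\leq\sqrt{a\delta\varepsilon}+2a\delta\varepsilon\leq\frac\kappa4.
\]
Lemma~\ref{lem:pause} gives UO.

\emph{Part (b), necessity.}
Suppose that Definition~\ref{def:nonrot} fails for some $L,\varepsilon$. Then there are arbitrarily long intervals, each carrying a nonzero solution $x$ with $\ell(x;J)>\varepsilon$ on all its subintervals $J$ of length $L$. Taking final portions of these intervals, we obtain intervals $\mathcal I_k$ of length $kL$, $k\geq1$, with corresponding solutions $x_k$. We can arrange that each $\mathcal I_k$ starts at least $L$ time units after the end of the preceding one, and that $\mathcal I_1$ starts after time $L$. Define
\[
 C=I_n-\hat x_k\hat x_k^\top\quad\text{on }\mathcal I_k,\qquad C=I_n\quad\text{elsewhere}.
\]
The output of $x_k$ vanishes on $\mathcal I_k$, so the pair is not UO.

We verify EE with $\delta=2L$. Every window of this length contains an interval $J$ of length $L$ whose interior lies either in some $\mathcal I_k$ or outside all of them. In the second case, $\int_J\|Cv\|^2ds=L$ for every unit vector $v$. In the first case, $\min_\pm\|v\pm\hat x_k\|\leq\sqrt2\|Cv\|$ on $J$. By \eqref{eq:lip} and the Cauchy--Schwarz inequality,
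\[
 \varepsilon^2\leq\Bigl(\int_J\bigl(\omega(A,v)+3a\|Cv\|\bigr)ds\Bigr)^2
 \leq L(\delta^{-2}+9a^2)\int_J\bigl(\delta^2\omega(A,v)^2+\|Cv\|^2\bigr)ds.
\]
Both lower bounds are independent of the window and of $v$.
\end{proof}

\section{Proof of Theorem~\ref{thm:slow}}\label{app:slow}

Throughout this appendix, $B$ is a real $n\times n$ matrix with real spectrum, and $d$ is the diameter of $\spec(B)$. For $r>0$, put
\[
 \gamma(r):=\min\{\sigma_1(\zeta I_n-B):\zeta\in\mathbb C,\ \dist(\zeta,\spec(B))=r\}.
\]
Then $0<\gamma(r)\leq r$. The first lemma locates an interval on which a perturbed solution is an approximate eigenvector. Its constants depend neither on $\|B\|$ nor on the eigenvalue gaps.

\begin{lem}[Spectral localization]\label{lem:local}
There are $\theta\in(0,1]$ and $K\geq1$, depending only on $n$, with the following property. Let $r>0$, and let $x$ be an absolutely continuous, nowhere zero, $\R^n$-valued function on a closed interval of length $3n/r$, with
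\[
 \|\dot x-Bx\|\leq\theta\gamma(r)\|x\|.
\]
Then there are $\lambda_*\in\spec(B)$ and a subinterval of length $\theta/r$ on which
\begin{equation}\label{eq:local}
 \|(B-\lambda_*I_n)\hat x\|\leq Kr,\qquad
 \|(B-\lambda_*I_n)^2\hat x\|\leq Kr(r+d).
\end{equation}
\end{lem}
\begin{proof}
Replacing $B$ by $B/r$ and rescaling time, we may take $r=1$. Write $f=\dot x-Bx$ and $\epsilon:=n(2n)^n\theta$. We assume $\epsilon\leq1$ and fix $\theta$ at the end.

\emph{Step 1: coordinates.}
Group the eigenvalues, counted with multiplicity, according to the connected components of $\{\zeta:\dist(\zeta,\spec(B))<1\}$. Eigenvalues of one group differ by less than $2n$, and eigenvalues of different groups differ by at least $2$. Consider a group $\lambda_1,\dots,\lambda_m$, with component $\Omega$ and spectral projector $P$. For $1\leq k\leq m+1$, define
\[
 Z_k:=\prod_{l<k}(B-\lambda_lI_n)\,P
 =\frac1{2\pi i}\oint_{\partial\Omega}\prod_{l<k}(\zeta-\lambda_l)\,(\zeta I_n-B)^{-1}d\zeta.
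\]
Then $Z_1=P$, $Z_{m+1}=0$, and $BZ_k=\lambda_kZ_k+Z_{k+1}$ for $k\leq m$. The contour has length at most $2\pi n$. On it, $|\zeta-\lambda_l|\leq2n$ and the resolvent has norm at most $1/\gamma(1)$. Hence $\|Z_k\|\leq(2n)^n/\gamma(1)$.

Collect the vector functions $Z_kx$, $k\leq m$, from all groups. Label them $z_1,\dots,z_n$, with associated eigenvalues $\lambda_1,\dots,\lambda_n$. Let $z_i^+$ be the next function in the group of $z_i$, with $z_i^+=0$ for the last one. Let $\mathcal F$ be the set of first indices of the groups. Put $u_i=\|z_i\|$ and $U=\max_iu_i$. Then
\begin{equation}\label{eq:z}
 x=\sum_{i\in\mathcal F}z_i,\qquad Bz_i=\lambda_iz_i+z_i^+,\qquad
 \dot z_i=\lambda_iz_i+z_i^++f_i,\qquad\|f_i\|\leq\epsilon U.
\end{equation}
Here $f_i$ is the image of $f$ under the corresponding $Z_k$, and we used $\|x\|\leq nU$. In particular, $U>0$ and
\begin{equation}\label{eq:u}
 |\dot u_i-\lambda_iu_i|\leq2U.
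\end{equation}

\emph{Step 2: an interval with one growth rate.}
This is an invariant-cone argument of the kind used for exponential dichotomies. Recall that a maximum of finitely many absolutely continuous functions has, almost everywhere, the derivative of one that attains it.

Consider a gap of length greater than $7$ between consecutive eigenvalues. Let $U_+$ and $U_-$ be the maxima of the $u_i$ whose eigenvalues lie above and below this gap. On the relatively open set where $U_-/2<U_+<2U_-$, inequality \eqref{eq:u} gives
\[
 \frac d{dt}\log\frac{U_+}{U_-}\geq7-\frac{2U}{U_+}-\frac{2U}{U_-}\geq1.
\]
Thus $U_+-U_-$ passes strictly from negative to positive values at each of its zeros, and so it has at most one zero.

There are at most $n-1$ such gaps. Hence some subinterval of length $3$ has none of these zeros in its interior. The eigenvalues of all indices that attain the maximum $U$ in that interior lie on the same side of every such gap. They are therefore within $7(n-1)$ of each other. Let $\lambda_*$ be one of them. By \eqref{eq:u}, $|\dot U/U-\lambda_*|\leq7n$ on the subinterval.

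Translate this subinterval to $[-1,2]$. Replace $B$ by $B-\lambda_*I_n$, and $x$ by a positive multiple of $e^{-\lambda_*t}x$. These changes preserve $\hat x$, the hypothesis, \eqref{eq:z}, and \eqref{eq:u}. We may thus assume that
\[
 \lambda_*=0,\qquad|\lambda_i|\leq d,\qquad U(0)=1,\qquad U\leq H:=e^{14n}\ \text{ on }[-1,2].
\]

\emph{Step 3: upper bounds.}
Integrate \eqref{eq:u} forward from $-1$ if $\lambda_i<0$, and backward from $2$ if $\lambda_i>0$. On $[0,1]$, this gives $u_i\leq He^{-|\lambda_i|}+2H/|\lambda_i|$ for $\lambda_i\neq0$. Consequently,
\begin{equation}\label{eq:far}
 |\lambda_i|u_i\leq3H\quad\text{on }[0,1],\qquad 1\leq i\leq n.
\end{equation}
By \eqref{eq:z}, $\|Bz_i\|\leq4H$ for every $i$. Since $B^2z_i=\lambda_iBz_i+Bz_i^+$, it follows that
\begin{equation}\label{eq:upper}
 \|Bx\|\leq4nH,\qquad\|B^2x\|\leq4nH(1+d),\qquad\|\dot x\|\leq5nH\qquad\text{on }[0,1].
\end{equation}

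\emph{Step 4: a lower bound.}
The terms of $x=\sum_{\mathcal F}z_i$ might cancel. We claim that there is $\beta\in(0,1]$, depending only on $n$, such that $\epsilon\leq\beta$ implies $\max_{[0,1]}\|x\|\geq\beta$.

Otherwise there is a sequence of matrices and functions, normalized as above, with $\epsilon\to0$ and $x\to0$ uniformly on $[0,1]$. Pass to a subsequence on which the grouping of the indices is fixed and each $\lambda_i$ converges in $[-\infty,\infty]$. In any group, the limits are either all finite or all infinite. In a group with infinite limits, \eqref{eq:far} gives $z_i\to0$ uniformly on $[0,1]$. In the other groups, the $z_i$ are uniformly bounded and uniformly Lipschitz by \eqref{eq:z}. Along a further subsequence, they converge uniformly to solutions of $\dot z_i=\lambda_iz_i+z_i^+$ with the limiting eigenvalues.

In each of these groups, the limit of the first function is an exponential polynomial whose exponents are limiting eigenvalues of that group. Exponents from different groups still differ by at least $2$. The sum of these exponential polynomials vanishes on $[0,1]$, so each vanishes by linear independence. The relation $z_i^+=\dot z_i-\lambda_iz_i$ then shows that all the limits vanish. This contradicts $U(0)=1$ and proves the claim.

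Now take $\theta:=\beta/\max\{n(2n)^n,10nH\}$. By Step 4 and the last bound in \eqref{eq:upper}, $\|x\|\geq\beta/2$ on a subinterval of $[0,1]$ of length $\theta$. The first two bounds in \eqref{eq:upper} give \eqref{eq:local} there with $K:=8nH/\beta$.
\end{proof}

The second lemma converts \eqref{eq:local} into a better bound on the angular speed when the second singular value is large.

\begin{lem}[Second singular value]\label{lem:second}
For every real $n\times n$ matrix $G$ and every $v\in\mathbb S^{n-1}$,
\[
 \omega(G,v)\,\sigma_2(G)\leq\|G^2v\|+2\|Gv\|^2.
\]
\end{lem}
\begin{proof}
We may assume $\omega:=\omega(G,v)>0$. Write $Gv=\lambda v+\omega w$, where $w\perp v$ is a unit vector. Then $|\lambda|\leq\|Gv\|$ and $\omega\leq\|Gv\|$. From $\omega Gw=G^2v-\lambda Gv$ we get $\omega\|Gw\|\leq\|G^2v\|+\|Gv\|^2$. The min--max principle, applied to the plane spanned by $v$ and $w$, gives $\sigma_2(G)\leq\|Gv\|+\|Gw\|$. Multiplying by $\omega$ proves the lemma.
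\end{proof}

\begin{lem}[Pause of a perturbed solution]\label{lem:perturbed}
Let $\theta,K$ be as in Lemma~\ref{lem:local}. There is $c\in(0,1]$, depending only on $n$, with the following property. Let $\|B\|\leq a$, $0<\varepsilon\leq1$, and $\eta:=c\,(\varepsilon/(1+a))^{n-1}$. Suppose that an absolutely continuous, nowhere zero function satisfies $\|\dot x-Bx\|\leq\eta\|x\|$ on a closed interval of length $3nK/(\theta\varepsilon)$. Then $\omega(B,\hat x)\leq\varepsilon$ throughout some subinterval of length one.
\end{lem}
\begin{proof}
Choose $c$ so small that
\begin{equation}\label{eq:c}
 c\leq\frac{\theta^{n+1}}{2^{2n-1}},\qquad
 \Lambda:=\frac{\theta^{n-1}}{2^{n-1}K^{n-2}c}\geq\frac{16K^2}{\theta}.
\end{equation}
If $\dist(\zeta,\spec(B))\leq1$, then $\|\zeta I_n-B\|\leq2(1+a)$. The product of the singular values of $\zeta I_n-B$ is $\prod_i|\zeta-\lambda_i|$. Hence $\gamma(r)\geq r^n/(2(1+a))^{n-1}$ for $r\leq1$. By \eqref{eq:c}, the inequality
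\begin{equation}\label{eq:scale}
 \eta\leq\theta\gamma(r)
\end{equation}
holds for every $r\in[\theta/2,\theta]$.

Put $r_0:=\theta\varepsilon/K\leq\theta$, and let $r$ be the first of the numbers $r_0,2r_0,4r_0,\dots$ that satisfies \eqref{eq:scale}. Then $r_0\leq r\leq\theta$. The given interval has length $3n/r_0\geq3n/r$. Lemma~\ref{lem:local} therefore provides $\lambda_*$ and a subinterval $J$ of length $\theta/r\geq1$ on which \eqref{eq:local} holds.

\emph{Case $r=r_0$.}
The first bound in \eqref{eq:local} gives $\omega(B,\hat x)\leq Kr_0\leq\varepsilon$ on $J$.

\emph{Case $r\geq2r_0$.}
Since \eqref{eq:scale} fails at $r/2$, there is $\zeta$ with $\dist(\zeta,\spec(B))=r/2$ and $\sigma_1(\zeta I_n-B)<\eta/\theta$. Put $D:=\max_i|\zeta-\lambda_i|$, so that $r\leq2D$ and $d\leq2D$. Comparing the two expressions for the determinant gives
\[
 D\,\frac r2\,r_0^{\,n-2}\leq|\det(\zeta I_n-B)|
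 \leq\frac\eta\theta\,\sigma_2(\zeta I_n-B)\,\bigl(2(1+a)\bigr)^{n-2}.
\]
Substituting the values of $r_0$ and $\eta$, we obtain $\sigma_2(\zeta I_n-B)\geq\Lambda rD/\varepsilon$. Moreover, $|\zeta-\lambda_*|\leq D$ and $\Lambda r/\varepsilon\geq\Lambda\theta/K\geq2$. Singular values are $1$-Lipschitz in the operator norm, so
\[
 \sigma_2(B-\lambda_*I_n)\geq\frac{\Lambda rD}{\varepsilon}-D\geq\frac{\Lambda rD}{2\varepsilon}\geq\frac{8K^2rD}{\varepsilon}.
\]
On the other hand, $\omega(B,\cdot)=\omega(B-\lambda_*I_n,\cdot)$. Lemma~\ref{lem:second} and \eqref{eq:local} therefore give, on $J$,
\[
 \omega(B,\hat x)\,\sigma_2(B-\lambda_*I_n)\leq Kr(r+d)+2K^2r^2\leq8K^2rD.
\]
Hence $\omega(B,\hat x)\leq\varepsilon$ on $J$ in this case too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Set $c_n:=c/8^{n-1}$ and $K_n:=24nK/\theta$. The pair $(\delta A(\delta\,\cdot),C(\delta\,\cdot))$ has norm bound $a\delta$, window one, and the same margin. The statement is invariant under this change, so we take $\delta=1$.

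For (a), apply Lemma~\ref{lem:perturbed} with $\varepsilon=\kappa/8$ to a nonzero solution on $[t,t+T]$. Its hypothesis follows from \eqref{eq:close}, which reads $\|A(s)-B\|\leq\eta$. We obtain a unit interval $J$ on which $\omega(B,\hat x)\leq\kappa/8$. Since $\eta\leq\kappa/8$, inequality \eqref{eq:lip} gives
\[
 \omega(A(s),\hat x(s'))\leq\kappa/4,\qquad s,s'\in J.
\]
Taking $s'=s$ shows that $\ell(x;J)\leq\kappa/4$. Thus any value $v$ of $\hat x$ on $J$ satisfies both parts of \eqref{eq:pause}, and Lemma~\ref{lem:pause} proves (a).

For (b), take $B=A(t)$. Then $\|A(s)-B\|\leq\nu T$ on $[t,t+T]$, and \eqref{eq:rate} implies \eqref{eq:close}.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
For all small $h>0$, we construct a smooth periodic matrix $A_h$ satisfying (i), together with a nonzero solution $x$ of the same period, such that
\begin{equation}\label{eq:family}
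 \begin{gathered}
 \|\dot A_h\|=O(h^n),\qquad\|A_h(t)-A_h(0)\|=O(h^{n-1}),\\
 mh\leq|\dot\varphi|\leq Mh,\qquad\|(x_3,\dots,x_n)\|\leq\|x\|/4.
 \end{gathered}
\end{equation}
Here $\varphi$ is the polar angle of $(x_1,x_2)$. The constants $m,M>0$ and the implied constants depend only on $n$.

\emph{Step 1: the output matrix.}
Given such a family, set $C=I_n-\hat x\hat x^\top$, so that (iv) holds. Let $v$ be a unit vector, and let $\bar v=(v_1,v_2)$. If $\|\bar v\|\leq1/2$, then $|v^\top\hat x|\leq3/4$ and $\|Cv\|^2\geq7/16$. Otherwise, let $\varphi_v$ be the polar angle of $\bar v$. Projecting on the first two coordinates gives
\[
 \|Cv\|=\dist(v,\R x)\geq\tfrac12|\sin(\varphi-\varphi_v)|.
\]
The integral of $\sin^2$ over any interval of length $l\leq1$ is at least $(l-\sin l)/2\geq l^3/13$. During one time unit, $\varphi$ sweeps monotonically through an interval of length at least $mh$, at speed at most $Mh$. For small $h$, both cases therefore give
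\[
 \int_t^{t+1}\|Cv\|^2ds\geq\frac{m^3h^2}{52M}.
\]
The choice $h=\kappa\sqrt{52M/m^3}$ yields (ii) and (iii) for small $\kappa$.

\emph{Step 2: the case $n=2$.}
Let $R(\psi)$ be the rotation by the angle $\psi$, and put
\[
 A_h(t)=h\,R(ht)\begin{bmatrix}0&1\\1&0\end{bmatrix}R(ht)^\top,\qquad x(t)=R(ht)e_1.
\]
Then $\dot x=hR(ht)e_2=A_hx$. The eigenvalues are $\pm h$, and \eqref{eq:family} holds with $\dot\varphi=h$. From now on, $n\geq3$.

\emph{Step 3: an oscillating third-order equation with real frozen roots.}
We construct smooth functions $u,b_0,b_1$ with a common period such that
\begin{equation}\label{eq:third}
 u'''=b_1u'+b_0u,\qquad\Delta:=(u')^2-uu''>0,\qquad4b_1^3>27b_0^2.
\end{equation}
The last inequality says that $\zeta^3-b_1\zeta-b_0$ has three distinct real roots.

Let $\phi\geq0$ be continuous, supported in $[1,1+\epsilon]$, and of integral $3$. Set $b_0=-\phi$ and $b_1=1+3\phi^{2/3}$, so that $4b_1^3>27b_0^2$. Solve the equation with $u=\sinh t$ on $[0,1]$, where $\Delta=1$. On $[1,1+\epsilon]$, the integral of $|b_0|$ is $3$, and H\"older's inequality bounds the integral of $b_1$ by $\epsilon+3^{5/3}\epsilon^{1/3}$. By Gronwall's inequality, $u,u',u''$ stay bounded there as $\epsilon\to0$. Hence, uniformly on that interval,
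\[
 u=\sinh1+o(1),\qquad u'=\cosh1+o(1),\qquad
 u''(t)=\Bigl(1-\int_1^t\phi\Bigr)\sinh1+o(1).
\]
In particular, $\Delta\geq1-o(1)$. Since $2\sinh1>\cosh1$, we can fix $\epsilon$ so small that $\Delta>0$ on $[0,1+\epsilon]$ and
\[
 u>0,\qquad u''<-u'<0\qquad\text{at }t=1+\epsilon.
\]
After that time, $u'''=u'$. Thus $u''$ remains negative, and $u'$ reaches zero at a finite time $\tau$. On $[1+\epsilon,\tau]$ we have $u>0>u''$, so $\Delta>0$ there as well.

Extend $u$ from $[0,\tau]$ so that it is odd about $0$ and even about $\tau$. Extend $b_1$ evenly and $b_0$ oddly about both points. These reflections preserve \eqref{eq:third} and produce functions of period $4\tau$. The coefficients are continuous because $b_0(0)=b_0(\tau)=0$. The function $u$ is $C^3$ because $u(0)=u''(0)=0$ and $u'(\tau)=u'''(\tau)=0$.

To obtain smooth functions, approximate $u$ in $C^3$, and $b_0,b_1$ uniformly, by smooth functions of the same period. The equation then has a uniformly small residual $\rho=u'''-b_1u'-b_0u$. Since $\Delta>0$ forces $u^2+(u')^2>0$, the residual is removed by the correction
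\begin{equation}\label{eq:correct}
 (b_0,b_1)\longmapsto(b_0,b_1)+\frac{\rho}{u^2+(u')^2}\,(u,u').
\end{equation}
The strict inequalities in \eqref{eq:third} persist for a sufficiently close approximation.

\emph{Step 4: raising the order.}
Let $q(\zeta)=\prod_{j=1}^{n-3}(1+\zeta/j)$, with $q=1$ if $n=3$, and put $p_N(\zeta)=\zeta^3q(\zeta/N)$. As $N\to\infty$, the function $\rho=p_N(d/dt)u-u'''$ tends to zero uniformly. Applying \eqref{eq:correct} with this $\rho$ gives smooth periodic functions $\beta_0,\beta_1$ that tend uniformly to $b_0,b_1$ and satisfy
\[
 p_N(d/dt)u=\beta_1u'+\beta_0u.
\]
Consider the frozen polynomial $P_t(\zeta)=p_N(\zeta)-\beta_1(t)\zeta-\beta_0(t)$, of degree $n$. Uniformly in $t$, and locally uniformly in $\zeta$,
\[
 P_t(\zeta)\to\zeta^3-b_1(t)\zeta-b_0(t),\qquad N^{-3}P_t(N\zeta)\to\zeta^3q(\zeta).
\]
By periodicity, the three roots of the limiting cubic are bounded and uniformly separated. For large $N$, sign changes thus give three real roots of $P_t$ in a fixed bounded interval. The second limit gives one real root in each interval $(-(j+\frac12)N,-(j-\frac12)N)$, $1\leq j\leq n-3$. Fix $N$ so large that all these roots are distinct for every $t$. Division by the leading coefficient yields
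\[
 u^{(n)}=\alpha_0(t)u+\alpha_1(t)u'+\sum_{k=2}^{n-1}\alpha_ku^{(k)}.
\]
The coefficients $\alpha_0,\alpha_1$ are smooth and periodic, the others are constant, and each frozen characteristic polynomial has $n$ distinct real roots.

\emph{Step 5: scaling.}
Put $x_1(t)=u(ht)$ and $x_k(t)=h^{k-2}u^{(k-1)}(ht)$ for $2\leq k\leq n$. Then
\[
 \begin{gathered}
 \dot x_1=hx_2,\qquad\dot x_k=x_{k+1}\quad(2\leq k<n),\\
 \dot x_n=h^{n-1}\bigl(\alpha_0(ht)x_1+\alpha_1(ht)x_2\bigr)+\sum_{k=2}^{n-1}h^{n-k}\alpha_kx_{k+1}.
 \end{gathered}
\]
Let $A_h(t)$ be the matrix of this system. It is diagonally similar to $h$ times the companion matrix of $P_{ht}$, so it has $n$ distinct real eigenvalues. Its norm is at most $1+O(h)$. Its only nonconstant entries are $h^{n-1}\alpha_0(ht)$ and $h^{n-1}\alpha_1(ht)$, which gives the first line of \eqref{eq:family}. Finally,
\[
 \dot\varphi(t)=-h\,\frac{\Delta}{u^2+(u')^2}(ht).
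\]
The fraction is positive and periodic, $\|(x_1,x_2)\|$ is bounded away from zero, and $x_3,\dots,x_n$ are $O(h)$. This gives the second line of \eqref{eq:family} for small $h$.
\end{proof}

\end{document}
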